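# A Short Proof of the liminf Convergence Theorem for a Generalized Trust Region SQP Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang's generalized trust region SQP (GTRSQP) algorithm solves equality constrained problems using models that need not be Taylor approximations. Its first order convergence theorem was derived from twelve lemmas. We give a self-contained proof with three short lemmas under the same hypotheses: smooth bounded data, bounded multipliers, a one-sided Lipschitz condition on the model criticality measure, and model accuracy of order $\gamma\in(0,1]$. The conclusion is that the model residual, criticality plus infeasibility, has limit inferior zero.

The theorem is printed with a limit, although its original proof addresses only the limit inferior. We show that the printed version is false for every $\gamma<1/2$. The limit does hold if the penalty parameter stays bounded. It also holds for the true residual if $\gamma\ge1/2$, each of its two terms is dominated by the corresponding model term, and the true criticality measure is a fixed uniformly continuous function.

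## 1 Introduction

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^N\to\mathbb R$, $c:\mathbb R^N\to\mathbb R^M$ and $M<N$. When (1.1) comes from an optimal control problem, coarse grids and reduced bases provide inexpensive nonlinear models of it. The GTRSQP algorithm of Wang [11] computes its steps from such models.

Let $\omega_k$ be the sum of the criticality measure and the constraint norm of the model at iteration $k$. Let $\psi_k$ be the corresponding sum for (1.1). The main theorem of [11], Theorem 3.4.16, states that $\lim\omega_k=0$, and that $\lim\psi_k=0$ if the model quantities dominate the true ones. Its proof derives a contradiction from the hypothesis that $\omega_k>\epsilon$ for all $k$. The statement that this argument addresses is therefore

$$\liminf_{k\to\infty}\omega_k=0. \tag{1.2}$$

We prove (1.2) and its consequence for $\psi_k$ under the assumptions of [11], which are listed in Section 4.1. The proof rests on one inequality. In an iteration with $\omega_k\ge\epsilon$, every trial radius $\Delta$ satisfies

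$$\Delta^\gamma(1+\rho_{k-1}\Delta)\ge\kappa(\epsilon)>0, \tag{1.3}$$

where $\rho_{k-1}$ is the incoming penalty parameter. An increase of the penalty parameter to a value $\rho$ forces $\rho\Delta$ to be bounded. Then (1.3) bounds $\Delta$ from below, and hence $\rho$ from above. Once the penalty parameter is bounded, (1.3) bounds all radii from below.

Section 3 states the algorithm, and Section 4 contains the entire proof. Section 5, which the proof does not use, examines the printed limit. It gives a counterexample that satisfies all the assumptions, so the replacement of $\lim$ by $\liminf$ cannot be avoided. It also gives additional conditions under which $\psi_k\to0$.

## 2 Existing Work

The analysis in [11] adapts that of Dennis, El-Alem and Maciel [3], which treats Taylor models and uses the penalty update of El-Alem [4]. Heinkenschloss and Vicente [7] extend the theory of [3] to inexact linear solves and derivatives. Other analyses change the penalty update [6] or remove the penalty function [10], and so concern different algorithms. We know of no proof for GTRSQP other than the one in [11].

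That proof uses twelve lemmas (3.4.2–3.4.7 and 3.4.9–3.4.14) and a preliminary feasibility theorem (3.4.15). It bounds the radius from below twice, first at trials that increase the penalty parameter and then at all trials. Each bound requires a case analysis of the earlier rejected trials. In the first one, estimate (3.50) applies Lemma 3.4.10 to a trial that does not increase the penalty parameter, which that lemma does not cover. Inequality (1.3) replaces both radius arguments, and our proof needs no feasibility theorem.

Lemmas 4.1 and 4.2 below condense standard estimates from [3, 4, 11]. In particular, the classification of trials by the ratio of infeasibility to radius comes from there. The new step is Lemma 4.3. Treating bounded and unbounded penalty parameters separately is a familiar device; see, e.g., [5]. Section 5 uses two more known devices: division of the merit function by the penalty parameter (see, e.g., [1, 8]), and Thomas's argument for passing from $\liminf$ to $\lim$ ([9]; see [2, Sec. 6.4]).

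## 3 Formulation of the Algorithm

All norms are Euclidean. Set

$$l(x,\lambda)=f(x)+\lambda^Tc(x),\qquad L(x,\lambda;\rho)=l(x,\lambda)+\tfrac\rho2\|c(x)\|^2 .$$

Iteration $k$ uses models $m_k^l$ and $m_k^c$ of $l$ and $c$, defined on $\mathbb R^{N_k}$, and a model multiplier $\hat\lambda_k$. A restriction $R_k$ gives the model iterate $\hat x_k=R_kx_k$, and a prolongation $P_k$ maps model steps to $\mathbb R^N$. Given nonnegative criticality measures $\chi_k^M$ for the model and $\chi_k$ for (1.1), put

$$\theta_k=\|m_k^c(\hat x_k)\|,\qquad \omega_k=\chi_k^M(\hat x_k)+\theta_k,\qquad \psi_k=\chi_k(x_k)+\|c(x_k)\| .$$

Within an iteration we write $\theta$ for $\theta_k$.

### 3.1 The Trial Step

A *trial* with radius $\Delta>0$ consists of a quasi-normal step $\hat s^{\rm n}$, a tangential step $\hat s^{\rm t}$, and new multipliers $\lambda_+$, $\hat\lambda_+$. Let $\hat s=\hat s^{\rm n}+\hat s^{\rm t}$, $s=P_k\hat s$ and $\chi^{\rm n}=\chi_k^M(\hat x_k+\hat s^{\rm n})$. Define

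$$\begin{aligned}
V&=\theta^2-\|m_k^c(\hat x_k+\hat s^{\rm n})\|^2,\\
T&=m_k^l(\hat x_k+\hat s^{\rm n})-m_k^l(\hat x_k+\hat s),\\
D&=m_k^l(\hat x_k)-m_k^l(\hat x_k+\hat s)-(\hat\lambda_+-\hat\lambda_k)^Tm_k^c(\hat x_k+\hat s).
\end{aligned}$$

With fixed positive constants $c_i^{\rm n}$, $c_i^{\rm t}$ and a fixed $\alpha^{\rm n}\in(0,1)$, every trial must satisfy

$$\|P_k\hat s^{\rm n}\|\le\alpha^{\rm n}\Delta,\qquad \|s\|\le\Delta,\qquad \|\hat s^{\rm n}\|\le c_3^{\rm n}\theta, \tag{3.1}$$

$$V\ge c_1^{\rm n}\theta\min\{c_2^{\rm n}\theta,\ \alpha^{\rm n}\Delta\}, \tag{3.2}$$

$$\|m_k^c(\hat x_k+\hat s)\|^2\le\theta^2-V/2, \tag{3.3}$$

$$T\ge c_1^{\rm t}\chi^{\rm n}\min\{c_2^{\rm t}\chi^{\rm n},\ (1-\alpha^{\rm n})\Delta\}. \tag{3.4}$$

Condition (3.3) is equivalent to [11, (3.11)–(3.12)] if $m_k^c(\hat x_k+\hat s^{\rm n})\neq0$, and it is weaker otherwise. The actual and predicted reductions are

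$$\begin{aligned}
Ared(\rho)&=L(x_k,\lambda_k;\rho)-L(x_k+s,\lambda_+;\rho),\\
Pred(\rho)&=D+\tfrac\rho2\big(\theta^2-\|m_k^c(\hat x_k+\hat s)\|^2\big).
\end{aligned}$$

### 3.2 Statement of the GTRSQP Algorithm

**Algorithm 3.1.** Choose $x_0$, $\lambda_0$, and parameters $\alpha_1,\eta_1\in(0,1)$, $\beta>0$, $0<\Delta_{\min}\le\Delta_{\max}$, $\epsilon_{tol}\ge0$. Set $\rho_{-1}=1$. For $k=0,1,\dots$:

1. Stop if $\psi_k<\epsilon_{tol}$.
2. Choose $m_k^l$, $m_k^c$, $R_k$, $P_k$, $\hat\lambda_k$ and a radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$.
3. Compute a trial with radius $\Delta$.
4. Let $\rho^-$ be either $\rho_{k-1}$ or the penalty parameter of the preceding trial of this iteration. If $Pred(\rho^-)\ge\rho^-V/8$, set $\rho=\rho^-$. Otherwise set $\rho=\beta-8D/V$ and call the trial *raising*.
5. If $Ared(\rho)\ge\eta_1Pred(\rho)$, accept the trial and set $x_{k+1}=x_k+s$, $\lambda_{k+1}=\lambda_+$, $\rho_k=\rho$. Otherwise replace $\Delta$ by $\alpha_1\|s\|$ and return to step 3.

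This includes [11, Algorithm 3.2.1], whose radius after an accepted trial always lies in $[\Delta_{\min},\Delta_{\max}]$. Step 4 allows an increase made at a rejected trial to be kept or discarded. The choice $\epsilon_{tol}=0$ switches the stopping test off.

Below, $Ared$ and $Pred$ without an argument are evaluated at the value $\rho$ from step 4. The symbols $s_k$, $Ared_k$ and $Pred_k$ refer to the accepted trial.

## 4 Global Convergence Theory

### 4.1 Assumptions on the Problem and Models

We write $A\lesssim B$, or $B\gtrsim A$, if $A\le CB$ for a positive $C$ that depends only on the constants in the algorithm and the assumptions. In statements involving a threshold $\epsilon$, the constant may also depend on $\epsilon$. It never depends on the iteration or the trial.

Let $\Omega$ be an open set containing all $x_k$ and $x_k+s$. Let $\hat\Omega_k$ be an open convex set containing $\hat x_k$, $\hat x_k+\hat s^{\rm n}$ and $\hat x_k+\hat s$. As in the proofs of [11], the assumptions cover rejected trials and the intermediate points $\hat x_k+\hat s^{\rm n}$. The *standing assumptions* are those of [11, Theorem 3.4.16].

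- **A1, A2.** The functions $f$ and $c$ are $C^2$ on $\Omega$. They and their first two derivatives are bounded there. The multipliers $\lambda_k$ are bounded.
- **AM1, AM2.** The same holds for $m_k^l$ and $m_k^c$ on $\hat\Omega_k$ and for $\hat\lambda_k$, $\hat\lambda_+$, uniformly in $k$.
- **AM3.** $\|P_k\hat x\|\gtrsim\|\hat x\|$ for all $\hat x$.
- **AM4.** There is a $\gamma\in(0,1]$ such that, for all trials and all $\rho>0$,
$$|Ared(\rho)-Pred(\rho)|\lesssim\Delta^\gamma\|s\|\,(1+\rho\|s\|+\rho\theta).$$
- **AC.** There is a $\kappa_\chi>0$ such that $\chi^{\rm n}\ge\chi_k^M(\hat x_k)-\kappa_\chi\|\hat s^{\rm n}\|$ for all trials. This is [11, (3.34)].

Conclusions about $\psi_k$ require two more assumptions.

- **AM5.** $\chi_k(x_k)\lesssim\chi_k^M(\hat x_k)$.
- **AM6.** $\|c(x_k)\|\lesssim\theta_k$.

The standing assumptions are in force throughout this section. A rejected trial has $(1-\eta_1)Pred<Pred-Ared$, so by AM4 it satisfies

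$$Pred\lesssim\Delta^\gamma\|s\|\,(1+\rho\|s\|+\rho\theta). \tag{4.1}$$

### 4.2 Properties of the Predicted Reduction

**Lemma 4.1.** *There is a constant $b>0$ such that every trial satisfies*

$$D\ge T-b\theta,\qquad Pred\ge D+\rho V/4,\qquad Pred\ge\rho V/8 .$$

*A raising trial has $D<0$ and $\rho^-+\beta<\rho\lesssim1/\min\{\theta,\Delta\}$.*

**Proof.** We have

$$D-T=m_k^l(\hat x_k)-m_k^l(\hat x_k+\hat s^{\rm n})-(\hat\lambda_+-\hat\lambda_k)^Tm_k^c(\hat x_k+\hat s).$$

Here $\nabla m_k^l$ and the multipliers are bounded, $\|\hat s^{\rm n}\|\le c_3^{\rm n}\theta$, and $\|m_k^c(\hat x_k+\hat s)\|\le\theta$. This gives the first inequality. The second follows from (3.3), for any positive value of the penalty parameter. For a trial that is not raising, the third is the test in step 4.

For a raising trial, $D+\rho^-V/4\le Pred(\rho^-)<\rho^-V/8$, so $-8D>\rho^-V\ge0$. Since $T\ge0$, we get $0<-D\le b\theta$. Hence $\theta>0$, and $V>0$ by (3.2). Therefore

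$$\rho^-+\beta<\rho\le\beta+8b\theta/V\lesssim1/\min\{\theta,\Delta\},$$

where the last step uses (3.2) and $\Delta\le\Delta_{\max}$. Finally, $Pred\ge D+\rho V/4=(\beta+\rho)V/8$. $\square$

In particular, $Pred\ge0$ and $\rho\ge\rho_{k-1}\ge1$ at every trial. A trial with $s=0$ has $Ared=Pred$ by AM4 and is accepted, so all radii are positive.

**Lemma 4.2.** *For each $\epsilon>0$ there is a $\sigma\in(0,\epsilon/\Delta_{\max})$ with the following property. Call a trial **wide** if $\theta\le\sigma\Delta$ and **narrow** otherwise. In any iteration with $\omega_k\ge\epsilon$:*

1. *a wide trial is not raising, and it has $Pred\gtrsim\Delta+\rho\theta^2$;*
2. *a narrow trial has $Pred\gtrsim\rho\theta\Delta$.*

**Proof.** Set

$$a=\frac{c_1^{\rm t}\epsilon}4\min\Big\{\frac{c_2^{\rm t}\epsilon}{2\Delta_{\max}},\,1-\alpha^{\rm n}\Big\},\qquad
\sigma=\min\Big\{\frac{\epsilon}{2(1+\kappa_\chi c_3^{\rm n})\Delta_{\max}},\,\frac ab\Big\}.$$

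For a wide trial, AC and (3.1) give $\chi^{\rm n}\ge\epsilon-(1+\kappa_\chi c_3^{\rm n})\theta\ge\epsilon/2$. Thus $T\ge2a\Delta$ by (3.4), and $D\ge T-b\theta\ge a\Delta>0$. By (3.2), $V\gtrsim\theta^2$ for a wide trial and $V\gtrsim\theta\Delta$ for a narrow one. Both assertions now follow from Lemma 4.1. $\square$

### 4.3 Behavior of the Radius and the Penalty Parameter

**Lemma 4.3.** *In an iteration with $\omega_k\ge\epsilon$, every trial satisfies*

$$\Delta^\gamma(1+\rho_{k-1}\Delta)\gtrsim1 \tag{4.2}$$

*and $Pred\gtrsim\Delta$.*

**Proof.** The first trial satisfies (4.2) because $\Delta\ge\Delta_{\min}$. Every later radius is $\alpha_1\|s\|$, where $s$ is the step just rejected. The radii decrease while $\theta$ stays fixed, so all wide trials precede all narrow ones. By Lemma 4.2, every wide trial therefore has $\rho=\rho_{k-1}$. We will use the inequality $\Delta^\gamma\|s\|\le\Delta\|s\|^\gamma$, which follows from $\|s\|\le\Delta$.

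Consider a rejected wide trial. Lemma 4.2 and (4.1) give a constant $C$ with

$$\Delta+\rho\theta^2\le C\Delta^\gamma\|s\|(1+\rho\|s\|)+C\rho\theta\Delta^\gamma\|s\| .$$

The last term is at most $\rho\theta^2+\frac14C^2\rho\Delta^{2\gamma}\|s\|^2$. Cancel $\rho\theta^2$ and use $\Delta^{2\gamma}\lesssim\Delta^\gamma$ to obtain

$$\Delta\lesssim\Delta^\gamma\|s\|(1+\rho\|s\|)\le\Delta\,\|s\|^\gamma(1+\rho_{k-1}\|s\|).$$

Division by $\Delta$ shows that the next radius $\alpha_1\|s\|$ satisfies (4.2). Hence (4.2) holds for all wide trials and for the first narrow trial, if there is one.

At the first narrow trial, the number $q=\rho_{k-1}\Delta\ge\Delta$ satisfies $q^\gamma(1+q)\gtrsim1$, so $q\gtrsim1$. Since $\theta>\sigma\Delta$, we obtain

$$\rho_{k-1}\theta\gtrsim1 .$$

The left side does not depend on the trial. Consequently every narrow trial of the iteration has $1+\rho\|s\|+\rho\theta\lesssim\rho\theta$. If such a trial is rejected, Lemma 4.2 and (4.1) give $\rho\theta\Delta\lesssim\Delta\|s\|^\gamma\rho\theta$. Thus

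$$\|s\|\gtrsim1\quad\text{for every rejected narrow trial.} \tag{4.3}$$

This proves (4.2) for the remaining trials. Finally, $Pred\gtrsim\Delta$ follows from Lemma 4.2, because $\rho\theta\gtrsim1$ at narrow trials. $\square$

### 4.4 First Order Global Convergence Result

**Theorem 4.4.** *Under the standing assumptions, every iteration with $\omega_k>0$ ends after finitely many trials. If Algorithm 3.1 generates infinitely many iterates, then*

$$\liminf_{k\to\infty}\big(\chi_k^M(\hat x_k)+\|m_k^c(\hat x_k)\|\big)=0 .$$

*More precisely, $\omega_k\to0$ if $\{\rho_k\}$ is bounded. Otherwise $\omega_k\to0$ along the infinitely many $k$ with $\rho_k>\rho_{k-1}$.*

*If AM5 and AM6 also hold, the same limit statements are true for $\psi_k=\chi_k(x_k)+\|c(x_k)\|$, and the algorithm stops after finitely many trials whenever $\epsilon_{tol}>0$.*

**Proof.** Fix $\epsilon>0$ and consider an iteration with $\omega_k\ge\epsilon$. Since $1+\rho_{k-1}\Delta\lesssim\rho_{k-1}$, Lemma 4.3 gives

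$$Pred\gtrsim\Delta\gtrsim\rho_{k-1}^{-1/\gamma} \tag{4.4}$$

at every trial. Each rejection multiplies the radius by at most $\alpha_1$, so the iteration has finitely many trials.

A raising trial of this iteration is narrow, so $\rho\Delta\lesssim1$ by Lemma 4.1. Then (4.2) yields $\Delta\gtrsim1$, and hence $\rho\lesssim1$. Therefore

$$\omega_k\ge\epsilon\ \text{ and }\ \rho_k>\rho_{k-1}\quad\Longrightarrow\quad\rho_k\lesssim1 . \tag{4.5}$$

If the nondecreasing sequence $\{\rho_k\}$ is unbounded, then by (4.5) only finitely many of the indices with $\rho_k>\rho_{k-1}$ have $\omega_k\ge\epsilon$.

If $\{\rho_k\}$ is bounded, it is eventually constant, because each increase exceeds $\beta$. From then on the terms $Ared_k\ge\eta_1Pred_k\ge0$ telescope. Since $L$ is bounded below at the iterates, $Pred_k\to0$. By (4.4), only finitely many $k$ have $\omega_k\ge\epsilon$.

As $\epsilon$ was arbitrary, the assertions about $\omega_k$ follow. Under AM5 and AM6 we have $\psi_k\lesssim\omega_k$, which gives the rest. $\square$

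**Remark 4.5.** From A1, A2 and AM1–AM3, the proof uses only that $l(x_k,\lambda_k)$ is bounded below and that $\nabla m_k^l$ and the model multipliers are uniformly bounded. Second derivatives and AM3 are not needed.

## 5 Convergence of the Entire Sequence

We now turn to the limits printed in [11, (3.58)–(3.59)]. All runs in this section have infinitely many iterates. By Theorem 4.4, this requires $\epsilon_{tol}=0$ when AM5 and AM6 hold.

### 5.1 A Counterexample

**Theorem 5.1.** *For every $\gamma\in(0,1/2)$ there is a run of [11, Algorithm 3.2.1], with the stopping test switched off, that satisfies the standing assumptions, AM5 and AM6, and has $\omega_k=\psi_k\ge1$ for infinitely many $k$.*

**Proof.** *Problem and models.* Write $x=(y,z,u)\in\mathbb R^3$, and let $f=u^2/2$ and $c=(y,z)$. Take $P_k=R_k=I$, $m_k^c=c$ and

$$m_k^l(x_k+s)=l(x_k,\lambda_k)+\nabla_xl(x_k,\lambda_k)^Ts-e\,s_z,$$

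where $e\in[0,1]$ depends on $k$. The true and model multipliers coincide and have the form $(\nu,0)$ with $\nu\in\{0,1\}$. The criticality measures are the norms of the gradients projected onto the null space of the constraint Jacobian. Thus $\chi_k(x)=|u|$ and $\chi_k^M\equiv|u_k|$, and AC, AM5 and AM6 hold.

Let $\Delta_{\min}=\Delta_{\max}=2$, and let $\eta_1$, $\alpha^{\rm n}$ and all $c_i^{\rm n}$, $c_i^{\rm t}$ equal $1/2$. Start from $x_0=(1,0,0)$ and $\lambda_0=0$. Every iterate will have the form $(y,0,u)$ with $0<y\le1$ and $u\in\{0,1\}$.

*Trials.* For a radius $\Delta>0$ let

$$\hat s^{\rm n}=(-t,0,0),\qquad \hat s^{\rm t}=(0,w,v),\qquad t=\tfrac12\min\{y,\Delta\}.$$

Here $w\in\{0,t\}$, and $w=t$ will be used only if $e\le\Delta^\gamma$. With $h=\min\{1,\Delta/2\}$, we take $v\in\{0,h\}$ if $u=0$ and $v=-h$ if $u=1$. Then

$$V=t(2y-t)\in[\tfrac32ty,\,2ty],\qquad w^2\le V/3,\qquad T=ew-uv,\qquad \|s\|^2\le\tfrac34\Delta^2 .$$

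These relations imply (3.1)–(3.4). Since $y-t>0$, condition (3.3) coincides with the one in [11]. Direct calculation gives

$$D=\nu y-\nu_+(y-t)+ew-uv,\qquad Pred=D+\tfrac\rho2(V-w^2),$$

$$Pred-Ared=ew+v^2/2 .$$

The last expression is nonnegative and at most $2\Delta^\gamma\|s\|$, so AM4 holds for all $\rho>0$ and $\Delta>0$. All trial points lie in a fixed ball, on which A1, A2 and AM1–AM3 hold.

*The run.* The following cycle begins and ends with $u=\nu=0$. Unless stated otherwise, $e=w=v=\nu_+=0$. Recall that a trial with $D\ge0$ is not raising.

1. With the default choices, $D=0$ and $Ared=Pred$. Each such iteration halves $y$ and leaves $\rho$ unchanged. Repeat until $2\rho y\le\delta^\gamma$, where $\delta=y^2/16$. This eventually happens because $2\gamma<1$.

2. In the next iteration set $e=2\rho y$. While $\Delta>\delta$, take $w=t$. Then $D=et>0$, $Ared\le\rho ty=et/2$ and $Pred=Ared+et$, so the trial is rejected. Once $\Delta\le\delta$, take $w=0$ and $\nu_+=1$. Now $Ared=Pred$, and the trial is accepted. Its penalty parameter satisfies
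$$0\le Pred=-(y-t)+\rho V/2\le-y/2+\rho ty .$$
Hence $\rho\ge1/(2t)\ge1/\delta=16/y^2$. The new $y$ is at least half the old one, so $\rho y^2\ge4$ at the new iterate.

3. In the next iteration take $v=h$. At $\Delta=2$ we have $D=y$, $Pred\ge\frac38\rho y^2\ge\frac32$ and $Ared=Pred-\frac12$. The trial is accepted, and the new iterate has $u=1$ and $\nu=0$.

4. In the next iteration take $v=-h$. At $\Delta=2$ we have $Pred\ge D=1$ and $Ared=Pred-\frac12$. The trial is accepted, and $u$ returns to $0$.

Repeat the cycle indefinitely. Each cycle contains an iterate with $u=1$, at which $\omega_k=\psi_k\ge1$. $\square$

A positive tolerance does not restore the assertion $\lim\omega_k=0$, which does not assume AM5. Add a fourth variable $p$, let $f=u^2/2+p$, and let the models act only on $(y,z,u)$, with $p$ fixed at $0$. The run is unchanged, the standing assumptions still hold, and $\psi_k\ge1$ for all $k$. The stopping test is therefore never met if $\epsilon_{tol}\le1$.

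### 5.2 Cases in Which the Limit Holds

The feasibility part of the printed statement needs no further hypothesis.

**Theorem 5.2.** *Under the standing assumptions, $\theta_k\to0$. If AM6 also holds, then $c(x_k)\to0$.*

**Proof.** Let $l_*$ be a lower bound for all $l(x_k,\lambda_k)$. The quantity $(L(x_k,\lambda_k;\rho)-l_*)/\rho$ is nonnegative and nonincreasing in $\rho$. Let $\Phi_k$ be its value at $\rho=\rho_{k-1}$. Then

$$\Phi_k-\Phi_{k+1}\ge Ared_k/\rho_k\ge\eta_1Pred_k/\rho_k\ge0,$$

so $Pred_k/\rho_k\to0$.

If $\theta_k\ge\epsilon$, all trials of iteration $k$ are narrow, because $\sigma\Delta_{\max}<\epsilon$. The first radius is at least $\Delta_{\min}$, so (4.3) shows that $\Delta\gtrsim1$ at all of them. Lemma 4.2 then gives $Pred_k/\rho_k\gtrsim1$. This can occur only finitely often. $\square$

For the true residual and a uniformly continuous criticality measure, the range of $\gamma$ in Theorem 5.1 is sharp.

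**Theorem 5.3.** *Let the standing assumptions hold with $\gamma\ge1/2$, together with AM5 and AM6. Suppose that $\chi_k=\chi$ is independent of $k$ and uniformly continuous on $\Omega$. Then $\psi_k\to0$.*

**Proof.** We first show that every raising trial satisfies

$$\rho\,\rho_{k-1}\theta^2\lesssim1 . \tag{5.1}$$

No threshold $\epsilon$ is involved here. If $\theta\lesssim\Delta$, then $\rho\theta\lesssim1$ by Lemma 4.1, and (5.1) follows. Since $\theta$ is bounded, this covers the first trial of an iteration.

We may thus assume that $\theta>\Delta$ and that there is a preceding, rejected trial. It has radius $\Delta'\in[\Delta,\Delta_{\max}]$, penalty parameter $\rho'\ge\rho_{k-1}$ and step length $\Delta/\alpha_1$. By Lemma 4.1, (3.2), (4.1) and $\gamma\ge1/2$,

$$\rho'\theta\min\{\theta,\Delta'\}\lesssim\sqrt{\Delta'}\,\Delta\,(1+\rho'\theta).$$

Division by $\sqrt{\Delta'}$ gives

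$$\rho'\theta\min\{\theta,\sqrt\Delta\}\lesssim\Delta(1+\rho'\theta).$$

If $\rho'\theta\ge1$, then $\theta\lesssim\Delta$ or $\Delta\gtrsim1$. Either way $\theta\lesssim\Delta$, which was treated above. If $\rho'\theta<1$, then $\rho'\theta^2\lesssim\Delta$ or $(\rho'\theta)^2\lesssim\Delta$. Either way $\rho_{k-1}\theta^2\lesssim\Delta$, and $\rho\Delta\lesssim1$ by Lemma 4.1. This proves (5.1).

By (5.1) and AM6,

$$(\rho_k-\rho_{k-1})\|c(x_k)\|^2\lesssim\frac1{\rho_{k-1}}-\frac1{\rho_k},$$

and the right side is summable. The numbers $L_k=L(x_k,\lambda_k;\rho_{k-1})$ are bounded below, and

$$\eta_1Pred_k\le Ared_k=L_k-L_{k+1}+\tfrac12(\rho_k-\rho_{k-1})\|c(x_k)\|^2 .$$

Hence $\sum_kPred_k<\infty$. Lemma 4.3 and AM5 now give

$$\sum_{k:\ \chi(x_k)\ge\epsilon}\|s_k\|<\infty\qquad\text{for every }\epsilon>0 . \tag{5.2}$$

Suppose that $\chi(x_k)\ge2\epsilon$ for infinitely many $k$. For each such $k$, Theorem 4.4 provides a first index $j>k$ with $\chi(x_j)<\epsilon$. The distance $\|x_j-x_k\|$ is bounded by a tail of (5.2) and so tends to zero. This contradicts the uniform continuity of $\chi$. Thus $\chi(x_k)\to0$, and Theorem 5.2 completes the proof. $\square$

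## 6 Summary

Under the assumptions of [11], inequality (4.2) controls both the trust region radius and the penalty parameter. Together with two standard estimates, it yields $\liminf\omega_k=0$ for every $\gamma\in(0,1]$.

Those assumptions do not imply $\lim\omega_k=0$. They do imply that the model infeasibility tends to zero, and that $\omega_k\to0$ when the penalty parameter is bounded. With AM5, AM6 and a fixed uniformly continuous criticality measure, they guarantee $\psi_k\to0$ exactly when $\gamma\ge1/2$.
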